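# Irrelevant defaults, lotteries and weights in the concept-wise multipreference semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how the concept-wise multipreference semantics of Giordano and Theseider Dupré reacts to irrelevant information. Given a consistent ranked $\mathcal{EL}^+_\bot$ knowledge base and a satisfiable concept $C$, we let concepts subsuming $C$ receive further defaults, at old or new ranks, about fresh concept names. No conclusion about typical $C$'s is lost, but new conclusions in the old vocabulary can appear, and we determine exactly which. An element stays typical in all such extensions if and only if no lottery over its competitors is preferred to it on average. Equivalently, it minimises, among its competitors, some steeply weighted sum of violations.

Suppose that $C$ is *settled*, as happens when typical properties never place its instances in further distinguished concepts. Then a single extension, computable in polynomial time, turns multipreference entailment for $C$ into skeptical weighted-sum entailment. If moreover no ranked TBox has ties, it yields Brewka's preferred subtheories. For unsettled concepts, exponentially many new defaults may be necessary. Deciding whether a query follows from some irrelevant extension is $\Pi^p_2$-complete.

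**Keywords:** Nonmonotonic Reasoning, Description Logics, Preferences, Irrelevance

## 1 Introduction

The preferential account of default reasoning (Kraus et al. 1990) has been brought to description logics through typicality operators, defeasible subsumptions and closure constructions (Giordano et al. 2007; Britz et al. 2008; Casini and Straccia 2010). In this line, Giordano and Theseider Dupré (2020a) attach a ranked TBox to each of several distinguished concepts. Each TBox induces a preference by counting violated defaults rank by rank, following Brewka (2004). The preferences are then merged by a Pareto rule in which more specific concepts prevail. The resulting cw$^m$-entailment leaves open a conflict between unrelated concepts, such as *Employee* and *Student*, and it never adds a violation for one concept to a violation for another.

In this paper we ask which conclusions can be obtained by adding defaults on an unrelated subject. Suppose that a knowledge base describes how employees and students spend their time, and that we add their typical age, with no axiom connecting age to occupation. One would expect the typical occupation of employed students to stay the same. It need not: an element may now give way to *Employee* on one subject and to *Student* on the other, and so outdo a compromise that used to be typical. This differs from the irrelevance discussed by Giordano and Theseider Dupré, which concerns an unrelated conjunct in the query.

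We call an element *robust* if no such addition deprives it of its typicality. For every consistent knowledge base and satisfiable concept $C$, we characterise the robust $C$-elements by lotteries and by weighted sums (Propositions 2 and 3). In general an element is compared only with its *competitors*, the $C$-elements that are at least as good for the distinguished concepts not subsuming $C$. This proviso disappears for *settled* concepts, which include the employed students of the original paper. For them, the conclusions that irrelevant defaults can produce are exactly those obtained by adding up the violations of all concepts, under every weighting that follows ranks and specificity steeply enough. When ranks have no ties, they are the conclusions of Brewka's (1989) preferred subtheories (Proposition 4).

There may be exponentially many non-robust elements, and the lotteries we use against them may be exponentially long. Nevertheless, for settled concepts, one irrelevant extension that removes them all can be computed in polynomial time (Proposition 5). For unsettled concepts we prove an unconditional exponential lower bound on its size (Proposition 6). In both cases, deciding whether a query follows from some irrelevant extension is $\Pi^p_2$-complete (Proposition 7).

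## 2 Preliminaries: Ranked $\mathcal{EL}^+_\bot$ knowledge bases

Concepts of $\mathcal{EL}^+_\bot$ are built from concept names, $\top$ and $\bot$ by conjunction and existential restriction. TBoxes contain concept and role inclusions. We use four standard facts (Baader et al. 2005):

- satisfiability and subsumption are decidable in polynomial time;
- the logic has the finite model property;
- models of a TBox are closed under disjoint unions;
- every satisfiable concept has, in some model, an instance belonging only to the concepts that subsume it.

We recall the semantics of Giordano and Theseider Dupré (2020a). A *ranked knowledge base* $K=\langle \mathcal T_{strict},\mathcal T_{C_1},\dots,\mathcal T_{C_k},\mathcal A\rangle$ has a TBox $\mathcal T_{strict}$, an ABox $\mathcal A$ and, for each *distinguished* concept $C_i$, a finite set $\mathcal T_{C_i}$ of ranked *defaults* $\mathbf T(C_i)\sqsubseteq B$. Only the order of the ranks within each $\mathcal T_{C_i}$ matters. We therefore allow rational ranks, which can be renumbered as non-negative integers. Subsumption and satisfiability refer to $\mathcal T_{strict}$, and "more specific than" means "strictly subsumed by".

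An element *violates* $\mathbf T(C_i)\sqsubseteq B$ if it is in $C_i$ and not in $B$. List its numbers of violations in $\mathcal T_{C_i}$ from the highest rank downwards. Then $x\le_{C_i}y$ (respectively $x<_{C_i}y$) means that the list of $x$ is lexicographically at most (respectively less than) that of $y$. The *global preference* $x<y$ holds when

1. $x<_{C_i}y$ for some $i$, and
2. whenever $x\le_{C_j}y$ fails, $x<_{C_h}y$ for some $C_h$ more specific than $C_j$.

Fix a query $\mathbf T(C)\sqsubseteq D$. We count $\top$, $C$ and $D$ among the concepts occurring in $K$; the query is included in the same way by Giordano and Theseider Dupré (2020b). A *type* is the set of those concepts to which an element of some model of $\mathcal T_{strict}$ belongs. A *$C$-type* is a type containing $C$. Violations and preferences depend only on types.

A model of $\mathcal T_{strict}$ and $\mathcal A$ is *canonical* if it realises all types. It is *$\mathbf T$-compliant* if each non-empty $C_i$ has an instance violating no default of $\mathcal T_{C_i}$. We say that $K$ *cw$^m$-entails* the query if, in every finite canonical $\mathbf T$-compliant model, the $<$-minimal instances of $C$ are in $D$.

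Call $K$ *consistent* if it has such a model. By taking disjoint unions, this amounts to two conditions: $\mathcal T_{strict}\cup\mathcal A$ has a model, and each satisfiable $C_i$ is satisfiable together with the right-hand sides of its own defaults. A consistent $K$ entails the query exactly when all minimal $C$-types contain $D$.

**Throughout, $K$ is consistent and has $n\ge1$ defaults, and $C$ is satisfiable.**

**Definition 1 (Levels).** A *level* is a pair $(C_i,r)$, where $r$ is a rank used in $\mathcal T_{C_i}$. Level $(C_h,r)$ is *above* $(C_j,r')$ if $C_h$ is more specific than $C_j$, or if $h=j$ and $r>r'$. The vector $v(x)$ gives, for each level, the number of its defaults that $x$ violates.

For a real vector $\delta$ indexed by levels, write $\delta\preceq0$ if every positive entry has a negative entry above it. Write $\delta\prec0$ if in addition $\delta\ne0$. We write $a\preceq b$ and $a\prec b$ when $a-b\preceq0$ and $a-b\prec0$, respectively.

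On vectors, $\le$ denotes the componentwise order, which implies $\preceq$. A *listing* of a set of levels is an enumeration in which each level precedes those below it.

**Lemma 1.**

(a) $x<y$ if and only if $v(x)\prec v(y)$.

(b) A combination, with positive coefficients, of vectors $\preceq0$ is $\preceq0$. It is $\prec0$ if one of the vectors is.

(c) If $\delta\preceq0$ and $R$ is an upward closed set of levels, then $\delta|_R\preceq0$. In any listing of $R$, the first non-zero entry of $\delta|_R$, if there is one, is negative.

The proof is in Appendix A. The set of vectors of $C$-types does not depend on $D$, and so neither do the extensions constructed below.

## 3 Extending a knowledge base with irrelevant defaults

Let us start with an example.

**Example 1.** Let $K$ contain the following defaults.

| | rank 1 | rank 0 |
|---|---|---|
| $\mathbf T(\mathit{Employee})\sqsubseteq$ | *WorksFullTime* | *Salaried* |
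| $\mathbf T(\mathit{Student})\sqsubseteq$ | *StudiesFullTime* | *HasClasses* |

The strict TBox makes *WorksFullTime* disjoint from *StudiesFullTime* and from *HasClasses*, and makes *StudiesFullTime* disjoint from *Salaried*. It also includes both properties of rank 1 in *FullTime*.

Write vectors with the levels of *Employee* first and with rank 1 before rank 0. The typical instances of $C=\mathit{Employee}\sqcap\mathit{Student}$ are of three kinds:

- salaried full-time workers, with vector $(0,0\mid1,1)$;
- full-time students with classes, with vector $(1,1\mid0,0)$;
- salaried people with classes, with vector $(1,0\mid1,0)$.

Because of the third kind, $K$ does not entail $\mathbf T(C)\sqsubseteq\mathit{FullTime}$.

Now add $\mathbf T(\mathit{Employee})\sqsubseteq\mathit{NotYoung}$ and $\mathbf T(\mathit{Student})\sqsubseteq\mathit{Young}$, both with rank 0, and make the two new names disjoint. An element of the third kind in *NotYoung* has vector $(1,0\mid1,1)$ and loses to a young worker, who has $(0,1\mid1,1)$. One in *Young* has $(1,1\mid1,0)$ and loses to a full-time student in *NotYoung*, who has $(1,1\mid0,1)$. One in neither concept is worse still. Hence the extended knowledge base entails $\mathbf T(C)\sqsubseteq\mathit{FullTime}$.

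The new axioms offer every instance of $C$ the same choices at the same cost, whatever its old properties. We take this as the meaning of irrelevance.

**Definition 2 (Irrelevant extension).** Let $\Phi$ be a finite set of *fresh* concept names, not occurring in $K$ or in the query. An *irrelevant extension* of $K$ for $C$ is a consistent knowledge base $K'$, with $C$ satisfiable, obtained from $K$ by adding:

1. inclusions $F_1\sqcap\dots\sqcap F_m\sqsubseteq F$ and $F_1\sqcap\dots\sqcap F_m\sqsubseteq\bot$ over $\Phi$;
2. inclusions $E\sqsubseteq F$ and defaults $\mathbf T(E)\sqsubseteq F$ of any rank, where $F\in\Phi$ and $E$ is a concept occurring in $K$ that subsumes $C$.

A concept that receives a default becomes distinguished, if it was not already.

Call a level *inherited* if its concept subsumes $C$, and let $U$ be the set of the other levels. The set $U$ is upward closed, and an irrelevant extension adds no level to it.

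An *option* of $K'$ is a set $\tau\subseteq\Phi$ that satisfies the inclusions in item 1 and contains $F$ for every strict inclusion $E\sqsubseteq F$ in item 2. Options exist because $C$ is satisfiable in $K'$. Any model of the old strict TBox becomes a model of the new one when each element is given an arbitrary option. So subsumptions between old concepts are unchanged, and the $C$-types of $K'$ are exactly the pairs $(x,\tau)$ of a $C$-type of $K$ and an option. The vector of such a pair is

$$v(x)+u(\tau).\tag{1}$$

Here $v(x)$ is padded with zeros, and $u(\tau)$ counts the new defaults whose right-hand side is not in $\tau$. The vector $u(\tau)$ vanishes on $U$.

**Definition 3 (Robustness).** A $C$-type $x$ *survives* in $K'$ if $(x,\tau)$ is a minimal $C$-type of $K'$ for some option $\tau$. It is *robust* if it survives in every irrelevant extension. An irrelevant extension is *saturated* if only the robust types survive in it.

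Thus $K'$ entails $\mathbf T(C)\sqsubseteq D$ exactly when all its survivors contain $D$.

**Proposition 1.** *If $K$ cw$^m$-entails $\mathbf T(C)\sqsubseteq D$, so does every irrelevant extension of $K$ for $C$.*

*Proof.* If $y<x$, then $(y,\tau)<(x,\tau)$ for every $\tau$, by (1). So every survivor is minimal in $K$. ∎

## 4 Characterising robustness by lotteries and weights

In Example 1, the average of the first two vectors is $(\frac12,\frac12\mid\frac12,\frac12)$, which is preferred to the third. This turns out to be the only way in which a type can be eliminated.

**Definition 4 (Lotteries and competitors).** A *lottery* is a non-empty list $y_1,\dots,y_N$ of $C$-types, possibly with repetitions. It *beats* a $C$-type $x$ if $\frac1N\sum_t v(y_t)\prec v(x)$. A $C$-type $y$ is a *competitor* of $x$ if $v(y)|_U\preceq v(x)|_U$.

**Proposition 2.** *A $C$-type is robust if and only if no lottery of its competitors beats it. Moreover, $K$ has a saturated extension whose only new strict inclusions have the form $F_1\sqcap\dots\sqcap F_m\sqsubseteq\bot$.*

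*Proof.* Suppose that $x$ does not survive in $K'$. For every option $\tau$, choose a $C$-type $y_\tau$ and an option $\tau'$ with

$$v(y_\tau)+u(\tau')\prec v(x)+u(\tau).$$

Restricting to $U$ shows that $y_\tau$ is a competitor of $x$. There are finitely many options, so the map $\tau\mapsto\tau'$ has a cycle. Add the inequalities along this cycle, using Lemma 1(b). The terms in $u$ cancel, and so the $y_\tau$ on the cycle form a lottery that beats $x$.

The converse and the saturated extension require a construction, which is given in Appendix A. ∎

Consequently, some irrelevant extension entails $\mathbf T(C)\sqsubseteq D$ if and only if all robust types contain $D$. The cycle argument uses only the decomposition (1), which persists under repeated extensions. So, once $K$ is saturated, further irrelevant defaults change no conclusion about typical $C$'s in the original vocabulary.

Lotteries have a dual description. Fix any integer $\rho>n^{n+2}$. A vector $w$ of positive weights, indexed by levels, is *steep* if $w_q\ge\rho\,w_p$ whenever $q$ is above $p$.

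**Proposition 3.** *A $C$-type $x$ is robust if and only if there is a steep $w$ such that $w\cdot v(x)\le w\cdot v(y)$ for all competitors $y$ of $x$.*

The restriction to competitors can often be dropped.

**Definition 5 (Settled concept).** The concept $C$ is *settled* in $K$ if, for every $C$-type $y$, there is a $C$-type $y^\circ$ whose vector equals $v(y)$ on the inherited levels and vanishes on $U$.

This holds trivially if each distinguished concept subsumes $C$ or is disjoint from it. It also holds if no satisfiable conjunction of $C$ with right-hand sides of inherited defaults is subsumed by a distinguished concept that does not subsume $C$. To see this, conjoin $C$ with those right-hand sides that belong to $y$, and let $y^\circ$ consist of the concepts subsuming the conjunction. In particular, $\mathit{Employee}\sqcap\mathit{Student}$ is settled in Example 2 of Giordano and Theseider Dupré (2020a).

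**Proposition 4.** *Let $C$ be settled in $K$. The following are equivalent.*

1. *Some irrelevant extension of $K$ for $C$ cw$^m$-entails $\mathbf T(C)\sqsubseteq D$.*
2. *Every $C$-type not beaten by any lottery contains $D$.*
3. *For every steep $w$, all $C$-types $x$ minimising $w\cdot v(x)$ contain $D$.*

*If no two defaults of the same concept have the same rank, these are also equivalent to:*

4. *For every listing of the levels, all $C$-types with lexicographically least vector contain $D$.*

Condition 4 is skeptical inference from the preferred subtheories of a partially ordered set of premises (Brewka 1989). The strict TBox and $C$ serve as hard constraints, and the premises are the defaults read as material implications about one element. The proofs of Propositions 3 and 4 are in Appendix A.

## 5 Reasoning with saturated extensions

In this section we consider the size of saturated extensions and the cost of deciding what they entail. The proofs are in Appendix B.

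The extension of Proposition 2 treats the non-robust types one at a time and may be very large. For settled concepts, they can all be treated at once.

**Proposition 5.** *Given $K$ and a concept $C$ settled in $K$, a saturated extension $K^*$ with the same distinguished concepts can be computed in polynomial time.*

Therefore $K^*$ cw$^m$-entails $\mathbf T(C)\sqsubseteq D$ exactly when the conditions of Proposition 4 hold for $K$. Any procedure for cw$^m$-entailment, applied to $K^*$, decides skeptical weighted-sum entailment from $K$.

The idea is to let the options encode scaled averages of the vectors of $K$ itself. With the right scale, Carathéodory's theorem allows one whole $C$-type to be extracted from the sum of an option and a lottery, and the remainder is again an option. New ranks store the binary digits of the fractional parts. Strict inclusions over the fresh names check that an option is well formed.

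The assumption that $C$ is settled cannot be removed.

**Proposition 6.** *For each $d\ge1$ there are a role-free knowledge base with $O(d)$ axioms of bounded length and a query $\mathbf T(C)\sqsubseteq D$ with the following property. Some irrelevant extension for $C$ cw$^m$-entails the query, but every such extension adds at least $2^{(d-1)/2}-1$ defaults.*

The existence of an extension can nevertheless be decided without building it.

**Proposition 7.** *Deciding whether some irrelevant extension of $K$ for $C$ cw$^m$-entails $\mathbf T(C)\sqsubseteq D$ is $\Pi^p_2$-complete. Hardness holds already for settled $C$.*

## 6 Conclusions and related work

We have determined which conclusions irrelevant defaults can add under the concept-wise multipreference semantics. For a settled concept, they fill exactly the gap between cw$^m$-entailment and skeptical weighted-sum entailment. So some conflicts that cw$^m$-entailment leaves open will be resolved by describing other subjects, and the robust types are the alternatives that remain however much is added in this way.

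The semantics was later extended to larger modules and to weighted knowledge bases (Giordano and Theseider Dupré 2020b; 2020c). Alviano et al. (2023) settled the complexity of a many-valued weighted version. In those works weights are part of the input and are summed within each concept. In Proposition 3 they are derived from a ranked knowledge base and are summed across concepts. Quantifying over all admissible sums resembles skeptical c-inference (Beierle et al. 2018), where the constraints on the weights instead express acceptance of the conditionals.

The closest studies of irrelevant defaults concern syntax splitting (Kern-Isberner et al. 2020; Haldimann and Beierle 2022) and its conditional form (Heyninck et al. 2023). They establish whether an inference operator ignores a separate part of a knowledge base. Our extensions share antecedents with $K$ and may force violations, so Example 1 falls outside the hypotheses of those postulates. We know of no earlier description of all the conclusions that such additions can produce.

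The order $\preceq$ is a prioritised combination in the sense of Andréka et al. (2002). Without ties in the ranks, minimal types are analogous to globally optimal repairs, and the types in Proposition 4(4) to completion-optimal repairs (Staworko et al. 2012; Bienvenu and Bourgaux 2020). These two notions are known to differ. For settled concepts, Propositions 4 and 5 show that irrelevant defaults convert the first into the second.

Several ingredients come from other fields. The cycle argument is a finite form of Rådström's (1952) cancellation law, and is familiar from catalysis in resource theories (Fritz 2017). In multiobjective optimisation it is known that weighted-sum optima contribute to the Pareto front of a Minkowski sum, while other points may be redundant (Lyngesen et al. 2025). The duality between Pareto optimality over a convex set and weighted sums is classical; see Che et al. (2020). Our use of Carathéodory's theorem follows a standard argument on dilated lattice polytopes (cf. Bruns et al. 1997), and the count in Proposition 6 follows the usual lower bound for threshold functions (Muroga 1971). What is added here is the exact converse in the presence of ranks, specificity and $\mathbf T$-compliance, together with the bounds on the size of the extensions.

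We have not addressed how much can be changed by a bounded number of new defaults, or by defaults restricted to the existing levels.

## Appendix A Proofs for Sections 2 and 4

### A.1 Proof of Lemma 1

The relation "above" is a strict partial order on a finite set. Hence $\delta\preceq0$ if and only if $\delta$ is negative at every maximal level of its support.

(a) Let $\delta=v(x)-v(y)$. If $x<y$, then $\delta\neq0$. A positive entry at a level of $C_j$ has a negative entry above it: within $C_j$ if $x\le_{C_j}y$, and within a more specific concept otherwise.

Conversely, let $\delta\prec0$. Each maximal level of the support belongs to a concept $C_h$ with $x<_{C_h}y$, which gives condition 1. If $x\le_{C_j}y$ fails, the highest non-zero entry of $C_j$ is positive. It therefore lies below a maximal level of the support belonging to a more specific concept, which gives condition 2.

(b) At a maximal level of the union of the supports, all the vectors are non-positive and one is negative. So the combination is negative there. Every other level of the union lies below such a level.

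(c) A positive entry in $R$ has a negative entry above it. That entry is in $R$ and is listed earlier. ∎

### A.2 Completion of the proof of Proposition 2

Let a lottery $y_1,\dots,y_N$ of competitors beat $x$. By repeating the list, we may assume $N\ge2$. Put $\delta_t=v(y_t)-v(x)$ and $\sigma=\sum_t\delta_t\prec0$. We build an irrelevant extension in which $x$ does not survive.

*Step 1: redistributing $\sigma$.* For each inherited level $p$, choose an index $t(p)$ as follows. If some $\delta_t$ is negative at a level of $U$ above $p$, let $t(p)$ be such a $t$. Otherwise let $t(p)=1$.

Let $\gamma_t$ agree with $\delta_t$ on $U$. At an inherited level $p$, let $\gamma_t(p)=\sigma(p)$ if $t=t(p)$, and $\gamma_t(p)=0$ otherwise. Then $\sum_t\gamma_t=\sigma$.

We check that $\gamma_t\preceq0$. A positive entry in $U$ has a negative one above it, because $y_t$ is a competitor. Consider a positive entry at an inherited level $p$. If $t(p)$ was chosen by the first rule, there is a negative entry above it in $U$. Otherwise take $q$ above $p$ with $\sigma(q)<0$. No $\delta_t$ is negative at a level of $U$ above $p$, so $q$ is inherited and $t(q)=1=t(p)$. Hence $\gamma_1(q)<0$, as required.

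*Step 2: making every part strict.* Some $\gamma_s$ is negative at some level $q$. Create a new inherited level $o$ below $q$. If $q$ is inherited, use a new lowest rank of its concept. Otherwise the concept of $q$ does not subsume $C$, so it is more specific than $\top$, and we use a new rank of $\top$.

Set $\gamma_s(o)=N-1$, set $\gamma_t(o)=-1$ for $t\ne s$, and set $\delta_t(o)=0$ for all $t$. Now every $\gamma_t\prec0$, and still $\sum_t\gamma_t=\sum_t\delta_t$.

Let $S$ consist of the inherited levels, including $o$. Since the two sums agree, there are integer vectors $z_t$, supported in $S$ and indexed modulo $N$, with $z_t-z_{t-1}=\gamma_t-\delta_t$. Translate them so that each coordinate has minimum 0 over $t$, and let $h\ge1$ be their largest entry. Since $\gamma_t\prec0$,

$$v(y_t)+z_t\prec v(x)+z_{t-1}\qquad\text{for all }t.\tag{2}$$

*Step 3: providing for $\mathbf T$-compliance.* Let $E$ be a concept on whose levels some $z_t$ is non-zero. Define $z^E$ to be 0 on the levels of $E$ and on $U$, and $2h$ elsewhere. Let $p$ be the highest level of $E$ at which some $z_t$ is non-zero, and choose $t$ with $z_{t-1}(p)=0<z_t(p)$. Then

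$$v(y_t)+z_{t-1}-v(x)-z^E=\gamma_t+(2z_{t-1}-z_t-z^E).$$

The vector in parentheses is negative at $p$, and it can be positive only at levels of $E$ below $p$. By Lemma 1(b),

$$v(y_t)+z_{t-1}\prec v(x)+z^E.\tag{3}$$

*Step 4: the extension.* Let $Z$ consist of all the $z_t$ and $z^E$. For $p\in S$ and $1\le j\le2h$, add at level $p$ a default with a fresh right-hand side $F_{p,j}$. For $z\in Z$, let $\tau(z)=\{F_{p,j}:j>z(p)\}$. For every set of fresh names contained in no $\tau(z)$, declare its conjunction unsatisfiable.

The options are the subsets of the sets $\tau(z)$, and $u(\tau(z))=z$. For each distinguished concept, some $z\in Z$ vanishes on its levels, so some option satisfies all its new defaults. Hence the extension is consistent. Every option $\tau$ has $u(\tau)\ge z$ for some $z\in Z$. By (2) and (3), no pair $(x,\tau)$ is minimal.

Finally, take the union of these extensions over all non-robust $x$, with disjoint sets of fresh names. An option of the union consists of one option from each part, and $u$ is additive. So each distinguished concept again has an option satisfying all its new defaults, and the union is consistent. A pair $(x,\tau)$ with $x$ non-robust can be improved by changing $x$ and the part of $\tau$ built for $x$. Hence the union is saturated. ∎

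### A.3 Proof of Proposition 3

We first bound the length of lotteries.

**Lemma 2.** *If a lottery over a set $Y$ of $C$-types beats $x$, then so does one over $Y$ with at most $n$ distinct members and length at most $n^{n+1}$.*

*Proof.* Let $A$ be the matrix with columns $v(y)-v(x)$, for $y\in Y$. The given lottery provides an integer vector $\lambda_0\ge0$ with $A\lambda_0\prec0$. Let $G$ be the set of maximal levels of the support of $A\lambda_0$. Consider the system

- $\lambda\ge0$;
- $(A\lambda)_p\le-1$ for $p\in G$;
- $(A\lambda)_p=0$ for each $p$ that is neither in $G$ nor below a level of $G$.

It is solved by $\lambda_0$, and every solution satisfies $A\lambda\prec0$.

Add slack variables, remove redundant equations and take a basic feasible solution. There are at most $n$ equations. Every column, including the right-hand side, has $\ell_1$-norm at most $n$. So the determinants in Cramer's rule have absolute value at most $n^n$. Clearing the common denominator gives an integer solution with at most $n$ non-zero entries, each at most $n^n$. ∎

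Suppose that $x$ is not robust, and let $w$ be steep. By Proposition 2 and Lemma 2, there are competitors $y_t$ such that the integer vector $\sigma=\sum_t(v(y_t)-v(x))$ satisfies $\sigma\prec0$ and $\|\sigma\|_1\le n^{n+2}$. Let $q$ be a level of greatest weight in its support. Then $q$ is maximal in the support, so $\sigma(q)\le-1$. Each level with a positive entry lies below another level of the support, and so has weight at most $w_q/\rho$. Therefore

$$w\cdot\sigma\le-w_q+n^{n+2}w_q/\rho<0,$$

and $w\cdot v(y_t)<w\cdot v(x)$ for some $t$.

Conversely, suppose that no steep $w$ has the stated property. Writing $e_p$ for unit vectors, the following system in $w$ is infeasible:

- $w\cdot(v(y)-v(x))\ge0$ for each competitor $y$;
- $w\cdot(e_q-\rho e_p)\ge0$ for $q$ above $p$;
- $w\cdot e_p\ge1$ for each level $p$.

By Farkas' lemma there are non-negative rationals $\lambda_y,\mu_{qp},\nu_p$, with some $\nu_p>0$, such that

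$$\sum_y\lambda_y\,(v(y)-v(x))=\sum_{q\text{ above }p}\mu_{qp}(\rho e_p-e_q)-\sum_p\nu_pe_p.$$

The right-hand side is $\prec0$ by Lemma 1(b). In particular $\lambda\ne0$. Clearing denominators gives a lottery of competitors that beats $x$, so $x$ is not robust. ∎

### A.4 Proof of Proposition 4

For settled $C$, competitors may be replaced by arbitrary $C$-types in the criteria of Propositions 2 and 3. If $v(x)|_U\ne0$, the competitor $x^\circ$ refutes both criteria, in either version. If $v(x)|_U=0$, any $C$-type $y$ can be replaced by the competitor $y^\circ$, which satisfies $v(y^\circ)\le v(y)$. As a saturated extension exists, conditions 1–3 are equivalent.

Now let every level have a single default. We show that no lottery beats $x$ if and only if $v(x)$ is lexicographically least for some listing.

If $v(x)$ is least, every sum of vectors $v(y)-v(x)$ is lexicographically non-negative. By Lemma 1(c), no lottery beats $x$.

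Conversely, suppose that no lottery beats $x$. We build a listing step by step, keeping $v(x)$ least on the levels listed so far. Let $R$ be the set of remaining levels, and let $Y$ be the set of $C$-types whose vectors agree with $v(x)$ outside $R$. If some maximal level $p$ of $R$ has $v(y)_p\ge v(x)_p$ for all $y\in Y$, list it next.

If there were no such level, each maximal level $p$ of $R$ would have $v(x)_p=1$ and $v(y_p)_p=0$ for some $y_p\in Y$. The average of the vectors $v(y_p)$ would equal $v(x)$ outside $R$ and be smaller at every maximal level of $R$. So the $y_p$ would beat $x$, a contradiction. ∎

## Appendix B Proofs for Section 5

### B.1 Proof of Proposition 5

Let $C_1,\dots,C_s$ be the distinguished concepts that subsume $C$ and have defaults. Let $S$ be the set of their levels, and let $d=|S|$. Let $V\subseteq\{0,\dots,n\}^S$ be the set of vectors of $C$-types restricted to $S$. Since $C$ is settled, each member of $V$, extended by zero on $U$, is the vector of a $C$-type. Also, all minimal $C$-types have vectors vanishing on $U$.

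If $s\le1$, then $S$ is totally ordered and a minimal $C$-type has the lexicographically least vector in $V$. No lottery beats it, so we take $K^*=K$. Assume from now on that $s\ge2$.

*Step 1: one set of vectors for all non-robust types.* Let $L$ be least with $2^L\ge n^{n+1}$. Define

$$Z=\{z\in2^{-L}\mathbb Z^S:\ a\le z\le(dn,\dots,dn)\text{ for some }a\in d\cdot\operatorname{conv}V\}.$$

**Claim 1.** *Let $x$ be minimal but not robust. For every $z\in Z$ there are $b\in V$ and $z'\in Z$ with $b+z'\prec v(x)+z$.*

The vectors of the competitors of $x$ vanish on $U$. By Proposition 2 and Lemma 2, some average $c$ of at most $2^L$ members of $V$ satisfies $c\prec v(x)$. Round each entry of $c$ up to a multiple of $2^{-L}$, obtaining $\bar c$. The entries of $v(x)$ are integers, and each non-zero entry of $c-v(x)$ has absolute value at least $2^{-L}$. So rounding preserves all the signs of $c-v(x)$, and $\bar c\prec v(x)$.

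Take $a\in d\cdot\operatorname{conv}V$ with $a\le z$. Then $a+c\in(d+1)\operatorname{conv}V\subseteq\mathbb R^d$. By Carathéodory's theorem, $a+c$ is a combination of $d+1$ members of $V$ with non-negative coefficients summing to $d+1$. One of these members, $b$, has coefficient at least 1. Hence $a'=a+c-b$ belongs to $d\cdot\operatorname{conv}V$.

Let $z'$ be the componentwise minimum of $z+\bar c-b$ and $(dn,\dots,dn)$. Both vectors are $\ge a'$, so $z'\in Z$. Finally, $b+z'\le\bar c+z\prec v(x)+z$. This proves the claim.

*Step 2: coding $Z$ by violations.* For each $p\in S$, add $dn$ defaults at level $p$. Add also one default at each of $L$ new ranks of the same concept, placed below $p$ and above all its lower old ranks. All these defaults have distinct fresh right-hand sides, called *data names*. Level $p$ and its $L$ new levels form the *block* of $p$.

For $z\in Z$, define a set $X(z)$ of data names, block by block. It contains the first $\lfloor z(p)\rfloor$ names at level $p$. It contains the name at the $j$-th highest new level exactly when the $j$-th binary digit of the fractional part of $z(p)$ is 1. Let $\hat z$ be the vector of violations caused by omitting exactly $X(z)$.

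For integer vectors $b,b'$ on $S$, the first non-zero entry of $(b'+\hat z')-(b+\hat z)$ in the block of $p$ has the sign of $(b'+z'-b-z)(p)$. There is no such entry when that number is zero. Blocks are ordered in the same way as their levels, so

$$b'+z'\prec b+z\quad\text{implies}\quad b'+\hat z'\prec b+\hat z.\tag{4}$$

By Carathéodory's theorem, membership of $z$ in $Z$ is witnessed by $d+1$ $C$-types. Such a witness can be checked in polynomial time. Whether a set of concepts is a type takes one satisfiability test, in which each excluded concept is represented by a new name disjoint from it. The existence of $a$ is then a linear program.

Hence we can construct in polynomial time a circuit of NAND gates, with $m\ge1$ inputs and one output for each data name, whose possible outputs are exactly the sets $X(z)$ for $z\in Z$. It reads a vector $z$ and a witness. It outputs $X(z)$ if the check succeeds, and $X(dn,\dots,dn)$ otherwise. Write $z_\beta$ for the vector coded by the output on input $\beta$.

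*Step 3: enforcing the circuit.* Strict inclusions cannot force an element to choose an input, so we reward this choice with defaults of high rank. Each concept gets its own copy of the circuit. That copy can be switched off, so that the concept's defaults remain jointly satisfiable.

Call $C_i$ *free* if some $C$-type violates no default of $\mathcal T_{C_i}$. This takes one satisfiability test. For each $i\le s$, introduce a name $G_i$ and, for every wire $g$, names $W^0_{i,g}$ and $W^1_{i,g}$. Add the strict inclusions

- $W^{\alpha}_{i,g'}\sqcap W^{\alpha'}_{i,g''}\sqsubseteq W^{1-\alpha\alpha'}_{i,g}$, for each gate $g$ with inputs $g',g''$ and all bits $\alpha,\alpha'$;
- $G_i\sqcap W^0_{i,g}\sqcap W^1_{i,g}\sqsubseteq\bot$, for each input wire $g$;
- $G_i\sqcap W^1_{i,g}\sqcap F\sqsubseteq\bot$, for each data name $F$ with output wire $g$;
- $C\sqsubseteq G_i$, if $C_i$ is not free.

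Give $C_i$ two new ranks above all its others. The highest contains $\mathbf T(C_i)\sqsubseteq G_j$ for all $j\ne i$. The second contains $\mathbf T(C_i)\sqsubseteq W^0_{i,g}$ and $\mathbf T(C_i)\sqsubseteq W^1_{i,g}$ for all input wires $g$. This completes $K^*$, and the construction takes polynomial time.

Let $j$ be 0 or the index of a free concept, and let $\beta$ be an input. The *standard option* $\tau(j,\beta)$ consists of:

- $G_i$ and the names recording the values of all wires on $\beta$ in copy $i$, for each $i\ne j$;
- all wire names of copy $j$, if $j\ne0$;
- the data names outside $X(z_\beta)$.

It satisfies all the new inclusions, so it is an option and $C$ remains satisfiable.

To verify consistency, let $i\le s$ and take an instance of $C_i$ satisfying its old defaults. Give it all data names, all wire names of copy $i$, and all $G_j$ with $j\ne i$. It then satisfies all defaults of $C_i$. It violates no disjointness inclusion, since it lacks $G_i$ and has no wire names of the other copies. If $C\sqsubseteq G_i$ was added, then $C_i$ is not free, so this instance is not in $C$. All other elements can be given a standard option, and the remaining distinguished concepts have no new defaults. Thus $K^*$ is an irrelevant extension.

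**Claim 2.** *For every option $\tau$ there is a standard option $\tau'$ with $u(\tau')\preceq u(\tau)$.*

It suffices that $\tau'$ be lexicographically at least as good as $\tau$ for each $C_i$.

If $\tau$ lacks two of the names $G_i$, it has a violation at the highest rank of every $C_i$. Then any $\tau(0,\beta)$ will do.

Otherwise let $G_j$ be the missing name, with $j=0$ if none is missing. Then $j=0$ or $C_j$ is free, and $\tau$ agrees with every $\tau(j,\beta)$ at the highest ranks. For each $i\ne j$, the option $\tau$ has at least $m$ violations at the second rank of $C_i$, while $\tau(j,\beta)$ has exactly $m$. There are two cases.

- Equality holds for some $i\ne j$. Then copy $i$ of $\tau$ specifies a complete input $\beta$, and the inclusions exclude $X(z_\beta)$ from $\tau$. Hence $u(\tau(j,\beta))\le u(\tau)$.
- Equality holds for no $i\ne j$. Then every $\tau(j,\beta)$ is strictly better than $\tau$ for each $C_i$ with $i\ne j$, which suffices if $j=0$. If $j\ne0$, some $b\in V$ vanishes on the levels of $C_j$, because $C_j$ is free. Choose $\beta$ with $z_\beta=d\,b$. Then $\tau(j,\beta)$ violates no new default of $C_j$.

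This proves the claim.

*Step 4: saturation.* Non-minimal types do not survive. Let $x$ be minimal but not robust, and let $\tau$ be any option. Take $\tau(j,\beta)$ from Claim 2, and apply Claim 1 to $z_\beta$ to obtain $b$ and $z'=z_{\beta'}$. The options $\tau(j,\beta)$ and $\tau(j,\beta')$ have equal counts at the two highest ranks of each $C_i$. So (4) gives

$$b+u(\tau(j,\beta'))\prec v(x)+u(\tau(j,\beta))\preceq v(x)+u(\tau).$$

As $b$ is the vector of a $C$-type, $(x,\tau)$ is not minimal. Thus $x$ does not survive. ∎

### B.2 Proof of Proposition 6

Let $i$ range over $1,\dots,d$, and let $a,b$ range over $\{-1,0,1\}$. The distinguished concepts are $H$, $A_0$, the $A_i$ and the $B_{i,a}$. The defaults, all of rank 0, are

$$\mathbf T(H)\sqsubseteq B_{i,a},\qquad \mathbf T(H)\sqsubseteq M_b,\qquad \mathbf T(B_{i,a})\sqsubseteq Q,$$
$$\mathbf T(A_0)\sqsubseteq D,\qquad \mathbf T(A_i)\sqsubseteq P_{i,1},\qquad \mathbf T(A_i)\sqsubseteq P_{i,2}.$$

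The strict TBox contains $C\sqsubseteq H$, $H\sqsubseteq A_0$ and $H\sqsubseteq A_i$. It also makes $C$ disjoint from each of the following concepts:

- $Q$ and $M_0\sqcap D$;
- $B_{i,a}\sqcap B_{i,a'}$ for $a\ne a'$, and $M_b\sqcap M_{b'}$ for $b\ne b'$;
- $B_{i,a}\sqcap M_b\sqcap P_{i,t}$ for $1\le t\le1+ab$.

An element belonging to every name except $C$ witnesses consistency. The set $U$ consists of the pairwise incomparable levels of the $B_{i,a}$. A $C$-type has a violation at such a level exactly when it contains $B_{i,a}$.

*Some extension entails the query.* Let $x$ be a $C$-type without $D$. If $M_0\notin x$, adding $D$ gives a better type. If $M_0\in x$, define $y_1$ and $y_{-1}$ as follows: $y_b$ has the same $B$-names as $x$, together with $M_b$, $D$ and all permitted $P$-names.

Their vectors agree with $v(x)$ on $U$ and at the level of $H$, and are smaller at the level of $A_0$. At the level of $A_i$ their average is 1 if $x$ contains some $B_{i,a}$, and 0 otherwise. In both cases this is at most the count of $x$. So these two competitors beat $x$. Hence all robust types contain $D$, and a saturated extension entails the query.

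*Every such extension is large.* Let $K'$ be an irrelevant extension with $m$ new defaults that entails the query. Put $p_i=(A_i,0)$, and let $R$ be the set of levels of $K'$ above at least one $p_i$. It is upward closed, and its only old level is $(H,0)$.

Fix a listing of $R$. Let $O$ be the set of options $\tau$ for which $u(\tau)|_R$ is lexicographically least. Let $z(\tau)\in\{0,\dots,m\}^d$ be the restriction of $u(\tau)$ to $p_1,\dots,p_d$. We shall use the fact that a vector $\preceq0$ which vanishes on $R$ is non-positive at every $p_i$.

Call $w\in\mathbb R^d_{>0}$ *generic* if $w\cdot\delta\ne0$ for all non-zero $\delta\in\{-1,0,1\}^d$. For generic $w$, consider the options in $O$ that minimise $w\cdot z(\tau)$, and choose among them $\tau_w$ with $\prec$-minimal $u(\tau_w)$. No option $\tau'$ has $u(\tau')\prec u(\tau_w)$. Indeed, such a $\tau'$ would be in $O$ by Lemma 1(c), and would have $z(\tau')\le z(\tau_w)$, contradicting the choice of $\tau_w$.

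Take $\delta\in\{-1,0,1\}^d$ with $w\cdot\delta<0$. Let $x$ be the $C$-type containing $M_0$ and all $B_{i,\delta_i}$ and $P_{i,2}$. It lacks $D$, so it does not survive. Hence there is a $C$-type $(y,\tau')$ of $K'$ with

$$v(y)+u(\tau')\prec v(x)+u(\tau_w).\tag{5}$$

The type $x$ has the least possible count at $(H,0)$. Thus, on $R$, both $v(y)-v(x)$ and $u(\tau')-u(\tau_w)$ are lexicographically non-negative. By (5) and Lemma 1(c), both vanish there. So $\tau'\in O$, and $y$ contains some $M_b$ and, for each $i$, some $B_{i,a}$. Restricting (5) to $U$ shows that $y$ has the same $B$-names as $x$.

If $b=0$, then $v(y)\ge v(x)$ and so $u(\tau')\prec u(\tau_w)$, which we have excluded. Hence $b=\pm1$. At $p_i$, the count of $x$ is 1 and that of $y$ is at least $1+b\delta_i$. So (5) gives

$$b\,\delta\le z(\tau_w)-z(\tau').$$

Multiplying by $w$ and using the choice of $\tau_w$, we get $b\,(w\cdot\delta)\le0$. Therefore $b=1$.

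If $w'$ is generic and $z(\tau_{w'})=z(\tau_w)$, multiplying the same inequality by $w'$ gives $w'\cdot\delta\le0$, and hence $w'\cdot\delta<0$. Thus $z(\tau_w)$ determines the sign of $w\cdot\delta$ for every $\delta\in\{-1,0,1\}^d$.

There are at least $\prod_{i=1}^d2^{i-1}=2^{d(d-1)/2}$ such sign patterns. Indeed, the subset sums of a generic $(w_1,\dots,w_{i-1})$ cut $(0,\infty)$ into $2^{i-1}$ intervals. A generic $w_i$ can be chosen in each of them, and different intervals give different patterns. Consequently $(m+1)^d\ge2^{d(d-1)/2}$, that is, $m\ge2^{(d-1)/2}-1$. ∎

### B.3 Proof of Proposition 7

The answer is negative exactly when some robust $C$-type lacks $D$. Guess a $C$-type without $D$, and ask an NP oracle whether a lottery of its competitors beats it. By Lemma 2, such a lottery can be given by at most $n$ types with multiplicities of polynomially many bits. So the problem is in $\Pi^p_2$.

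For hardness, take a sentence $\forall X\exists Y\varphi$, with $\varphi$ in conjunctive normal form and $X=\{\xi_1,\dots,\xi_r\}$. Use a concept name $N_\ell$ for each literal $\ell$, and distinguished concepts $H$, $A$ and $B$. The strict inclusions are:

- $C\sqsubseteq H$ and $H\sqsubseteq A\sqcap B$;
- $C\sqcap N_\ell\sqcap N_{\neg\ell}\sqsubseteq\bot$, for each literal $\ell$;
- $C\sqcap D\sqcap N_{\neg\ell_1}\sqcap\dots\sqcap N_{\neg\ell_t}\sqsubseteq\bot$, for each clause $\ell_1\vee\dots\vee\ell_t$.

The defaults are:

- $\mathbf T(H)\sqsubseteq N_\ell$ with rank 0, for every literal $\ell$;
- $\mathbf T(A)\sqsubseteq N_{\xi_i}$ and $\mathbf T(B)\sqsubseteq N_{\neg\xi_i}$ with rank $i$, for $1\le i\le r$;
- $\mathbf T(A)\sqsubseteq D$ with rank 0.

This knowledge base $K$ is consistent, and $C$ is settled because $U$ is empty. The level of $H$ is above all others, so minimal $C$-types describe total assignments. A $C$-type describing a total assignment can contain $D$ exactly when the assignment satisfies $\varphi$.

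If the sentence is true, a total type without $D$ loses to a total type with $D$ and the same values on $X$. So $K$ itself entails $\mathbf T(C)\sqsubseteq D$.

If it is false, let $x$ be a total type whose values on $X$ have no satisfying extension. Then $D\notin x$. Suppose that a lottery beats $x$. All its members are total, since otherwise its average would exceed $v(x)$ at the level of $H$.

If some member differs from $x$ on $X$, let $i$ be the largest index at which any member does. At one of the levels $(A,i)$ and $(B,i)$, the type $x$ has no violation and some member has one. At all levels above it, the members agree with $x$. This contradicts the assumption that the lottery beats $x$.

So all members agree with $x$ on $X$, and therefore lack $D$. Their average is then $v(x)$, again a contradiction. Hence $x$ is robust, and no irrelevant extension entails the query. ∎
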